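# On the Memory Needed to Beat Square-Root Regret in Certainty-Equivalence Adaptive Control with Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For noise-free discrete-time systems with matched uncertainty, estimators that propagate a $p\times p$ matrix have finite regret under an excitation condition. The gradient estimator stores only $p$ numbers and guarantees regret $\mathcal O(\sqrt T)$. We ask what can be achieved in between. We consider certainty-equivalence controllers whose estimate is computed from a finite memory of past samples, with bounded regressors that are not known in advance. For a scalar plant with absolute-value cost, large $p$, and horizons $T\ge 2p$ polynomial in $p$, every such controller with at most $p^{2-\alpha}$ bits, for fixed $\alpha>0$, has worst-case regret $\Omega(\sqrt T)$. This holds even for randomized estimators and for regressors that are sufficiently exciting within the first $p$ steps. With $\mathcal O(p^2\log T)$ bits, least squares attains the minimax value $\sqrt p$ up to an additive constant, without any excitation.

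## I. Introduction

Regret measures the cost that an adaptive controller accumulates in excess of a controller that knows the plant. For systems with matched uncertainty, Boffi, Tu and Slotine [2] obtained sublinear regret with a causal gradient estimator. Karapetyan et al. [1] obtained finite regret with two other estimators: recursive proximal learning (RPL) under sufficient excitation (SE), and recursive least squares with forgetting factor (RLSFF) [3] under persistent excitation.

Two things change between these results. Excitation is assumed, and the estimator grows from $p$ stored numbers to order $p^2$. We ask which of the two is responsible for the improvement. In particular, could momentum, a diagonal or low-rank gain, or a short history stack retain a horizon-independent bound under SE?

Memory lower bounds are known for related problems. Approximately solving linear equations in one pass takes $\Omega(p^2)$ bits [4]. With independent Gaussian regressors, limited memory increases the number of samples needed for high accuracy [5], [6]. These results do not force regret to grow with the horizon. For Gaussian regressors, the normalized gradient estimator already converges geometrically.

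The closest work is that of Blanchard [7], on finding a point in a convex set of inner radius $\epsilon$ with a separation oracle. For deterministic algorithms with $p^{1+a}$ bits, his query lower bound has exponent $2(1-a)/(1+1.01a)-o(1)$ in $1/\epsilon$. For randomized algorithms the exponent is $2(1-4a)-o(1)$. These match gradient descent only for nearly linear memory. Moreover, errors of size $\epsilon$ add up to a growing total only if the exponent exceeds one, which requires memory below about $p^{4/3}$.

We make two contributions. The main one is a regret lower bound that matches the gradient estimator up to a constant, for memory up to $p^{2-\alpha}$ and polynomial horizons. It allows randomization, exact measurements and early excitation. The second is a finite regret bound for RLSFF that needs no excitation. Together they locate the transition from $\sqrt T$ to $\sqrt p$ at $p^2$ bits, up to logarithmic factors.

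The nested schedule of random subspaces in our construction is adapted from [7]. The principle that a short memory determines few approximate null vectors of a random matrix comes from [8], and Lemma 1 uses the density-restoring partition technique of [9]. The new step is Lemma 3, which compares the residuals of a single estimate at consecutive time scales.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is the $j$th coordinate vector, and $\operatorname{dist}(v,W)$ is the distance from $v$ to a subspace $W$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. A random frame is a uniformly distributed matrix with orthonormal columns.

## II. Problem Statement

As in [1], the plant is
$$x_{k+1}=f_k(x_k)+B_k(x_k)\big(u_k-\phi_k^\top(x_k)\theta^\star\big),$$
with $\theta^\star\in\mathbb R^p$ unknown, and the input is $u_k=\phi_k^\top(x_k)\theta_k$. Writing $A_k:=B_k(x_k)\phi_k^\top(x_k)$, the closed loop is
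$$x_{k+1}=f_k(x_k)+w_k,\qquad w_k:=A_k(\theta_k-\theta^\star).$$
Once $x_{k+1}$ is measured, $y_k:=A_k\theta^\star$ is known exactly.

**Assumption 1.** We have $\|A_k\|\le1$, $\|\theta^\star\|\le1$ and $f_k(0)=0$. There are $c_0,c_w>0$ and $\rho\in(0,1)$ such that every nominal trajectory $x'$ and every trajectory $x$ perturbed by disturbances $\|w_k\|\le2$ satisfy
$$\|x_k-x'_k\|\le c_0\rho^k\|x_0-x'_0\|+c_w\sum_{t<k}\rho^{k-t-1}\|w_t\|.$$

### A. Online Estimation

**Definition 1.** An *$S$-bit estimator* is a recursion
$$z_{k+1}=F_k(z_k,A_k,y_k,\omega),\qquad \theta_k=\pi_k(z_k,\omega),\qquad z_k\in\{0,1\}^S,$$
where $z_0$ is fixed, $F_k$ and $\pi_k$ are Borel maps defined for all real samples, and $\omega$ is an independent random seed.

Computation, the clock and the seed are free, and the horizon may be known. Each sample is read with infinite precision, but only once. As in RPL and RLSFF, $\theta_k$ depends only on samples before time $k$.

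### B. Regret

Let $x^\star$ be the nominal trajectory from $x_0$, and let $c$ be a locally Lipschitz cost. We use the regret of [1], with the horizon shifted by one:
$$\mathcal R_T:=\sum_{k=1}^{T}\big(c(x_k)-c(x_k^\star)\big).$$
If $\|w_k\|\le2$ for all $k$, both trajectories stay in the ball of radius $c_0\|x_0\|+2c_w/(1-\rho)$. With $L_c$ the Lipschitz constant of $c$ on that ball, Assumption 1 gives
$$\mathcal R_T\le\frac{c_wL_c}{1-\rho}\sum_{k<T}\|w_k\|.\tag{1}$$

For lower bounds we use the scalar plant
$$x_{k+1}=u_k-a_k^\top\theta^\star,\qquad x_0=0,\qquad c(x)=|x|,\tag{2}$$
whose features $a_k\in\mathbb R^p$ form an external signal. Here $A_k=a_k^\top$ and $\mathcal R_T=\sum_{k<T}|w_k|$. An instance of (2) is *admissible* if
$$\|\theta^\star\|\le1,\qquad \|a_k\|\le1\ \text{ for all }k,\qquad \sum_{k=0}^{p-1}a_ka_k^\top\succeq\tfrac19I_p.\tag{3}$$
The last condition is SE, reached at the earliest possible time and at a level independent of $p$.

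Let $\mathcal R^*(p,T,S)$ be the infimum, over $S$-bit estimators, of the supremum of $\mathbb E\mathcal R_T$ over admissible instances.

## III. Estimators with Subquadratic Memory

### A. Prediction from a Short Memory

The first lemma shows that $S$ bits about a Gaussian matrix with $h$ rows predict its action only near a subspace of dimension about $S/h$.

**Lemma 1.** Let $X\in\mathbb R^{h\times N}$ be standard Gaussian, and let $z(X)$ be a Borel function with at most $2^S$ values. Outside a set of probability at most $2^{-h}$, the matrix space can be partitioned into finitely many cells on which $z$ is constant. Each cell $C$ has a subspace $W_C\subset\mathbb R^N$ with $\dim W_C\le1+S/h$ such that, for all $v\in\mathbb R^N$ and $b\in\mathbb R^h$,
$$\Pr\Big(\|Xv-b\|<\tfrac{\sqrt h}{7}\operatorname{dist}(v,W_C)\ \Big|\ X\in C\Big)\le2^{-h}.\tag{4}$$

*Proof.* The standard Gaussian density on $\mathbb R^h$ is at most $(2\pi)^{-h/2}$, and the unit ball has volume at most $(2\pi e/h)^{h/2}$. Hence every ball of radius $\sqrt h/7$ has probability at most $(\sqrt e/7)^h\le4^{-h}$.

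Call $(v_1,b_1),\dots,(v_j,b_j)$ a *chain* if each $v_t$ is at distance one from the span of its predecessors. Associate with it the event
$$\mathcal E=\big\{\|Xv_t-b_t\|<\sqrt h/7\ \text{ for all }t\le j\big\}.$$
Given $Xv_1,\dots,Xv_{t-1}$, the vector $Xv_t$ is a shifted standard Gaussian. Therefore $\Pr(\mathcal E)\le4^{-hj}$.

Start with a level set $R$ of $z$. If $\Pr(R)\ge2^{-S-h}$, choose a chain of maximal length $j$ subject to
$$\Pr(R\cap\mathcal E)\ge2^{-hj}\Pr(R).$$
Such a chain exists, since the empty chain qualifies and $j\le N$. Make $C=R\cap\mathcal E$ a cell, with $W_C=\operatorname{span}(v_1,\dots,v_j)$. From $4^{-hj}\ge2^{-hj}2^{-S-h}$ we get $j\le1+S/h$.

If $v\in W_C$, the event in (4) is empty. Otherwise, rescale $(v,b)$ so that $\operatorname{dist}(v,W_C)=1$ and append it to the chain. By maximality, the event in (4) meets $C$ in a set of probability less than $2^{-h(j+1)}\Pr(R)\le2^{-h}\Pr(C)$. This proves (4).

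Replace $R$ by $R\setminus C$ and repeat until $\Pr(R)<2^{-S-h}$. The process stops because each cell has probability at least $4^{-S-h}$. Over all level sets, the remainders have total probability at most $2^{-h}$. ∎

We use the following standard facts [10, Sec. II]. A standard Gaussian $N\times j$ matrix with $N\ge j$ has expected norm at most $\sqrt N+\sqrt j$. Each of the events
$$\sigma_{\max}>\sqrt N+\sqrt j+t,\qquad \sigma_{\min}<\sqrt N-\sqrt j-t$$
has probability at most $e^{-t^2/2}$. The same bound holds for the event that a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$.

**Lemma 2.** Let $U\in\mathbb R^{d\times\ell}$ be a random frame, and let $Y\subset\mathbb R^d$ be a fixed subspace with $\dim Y\le\ell/16$. With probability at least $1-2e^{-\ell/32}$,
$$\|\psi\|\le6\sqrt{d/\ell}\,\|U^\top\psi\|\qquad\text{for all }\psi\in Y.$$

*Proof.* Realize the range of $U$ as the row space of a standard Gaussian $\Gamma\in\mathbb R^{\ell\times d}$. Then $\|\Gamma\psi\|\le\|\Gamma\|\,\|U^\top\psi\|$. Except with probability $e^{-d/2}$, we have $\|\Gamma\|\le3\sqrt d$. Except with probability $e^{-\ell/32}$, we have $\|\Gamma\psi\|\ge\frac12\sqrt\ell\,\|\psi\|$ on all of $Y$. ∎

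### B. A Sufficiently Exciting Regressor

Fix an integer depth $D\ge1$, put $\chi:=(T/p)^{1/D}$, and suppose that
$$T\ge2p,\qquad p\le S\le\frac{p^2}{2^{18}D^2\chi}.\tag{5}$$
Define
$$h=\Big\lfloor\frac p{2D+4}\Big\rfloor,\qquad d=2h,\qquad \nu=\big\lceil(T/h)^{1/D}\big\rceil,\qquad \ell=\lfloor h/\nu\rfloor.$$
Condition (5) gives $h\ge p/(12D)$ and $\nu\le2(12D)^{1/D}\chi\le24\chi$. Thus $h^2/\nu\ge64S$, and so $\ell\ge h/(2\nu)\ge32S/h$. Consequently,
$$1+S/h\le\ell/16,\qquad h\ge\ell\ge64(D+2),\qquad p/\ell\le576D\chi.\tag{6}$$

Split the first $(D+2)d$ coordinates of $v\in\mathbb R^p$ into blocks $v^0,\dots,v^{D+1}\in\mathbb R^d$, and write $v^{\le i}=(v^0,\dots,v^i)$. All random objects drawn below are independent.

*The parameter.* For $1\le i\le D+1$, draw $G_i\in\mathbb R^{d\times id}$ with independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma=1/(6\sqrt p)$. Define $G\in\mathbb R^{p\times p}$ by $(Gv)^i=G_iv^{\le i-1}$, with all other rows zero. It is strictly lower triangular. Draw $g$ uniformly on the sphere of radius $1/2$ in $\mathbb R^d$, and set
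$$E=I_p-G,\qquad \theta^\star=E^{-1}(g,0,\dots,0).$$

*The schedule.* For $0\le i\le D$, divide the times $k\ge p$ into consecutive *level-$i$ intervals* of length $h\nu^{D-i}$. The first level-$0$ interval contains $[p,T)$.

For $1\le i\le D$, draw one random $d\times\ell$ frame for each level-$i$ interval, and let $U_{k,i}$ be the frame of the interval containing $k$. Set $U_{k,0}=U_{k,D+1}=I_d$. Let $\ell_i$ be the number of columns of $U_{k,i}$, and draw $\zeta_{k,i}$ uniformly on the unit sphere of $\mathbb R^{\ell_i}$.

*The samples.* Define unit vectors $\xi_k\in\mathbb R^p$ by
$$\xi_k=e_{p-k}\quad(k<p),\qquad\quad \xi_k^i=\frac{U_{k,i}\zeta_{k,i}}{\sqrt{D+2}}\quad(k\ge p,\ 0\le i\le D+1).$$
For $k\ge p$, any coordinates outside the blocks are zero. The samples are
$$a_k=\tfrac23E^\top\xi_k,\qquad y_k=a_k^\top\theta^\star=\tfrac23\,g^\top\xi_k^0.\tag{7}$$

Let $\mathcal G=\{\|G\|\le1/2\}$. Fill the zero entries of $G$ with independent $\mathcal N(0,\sigma^2)$ variables and apply Jensen's inequality to get $\mathbb E\|G\|\le2\sigma\sqrt p=1/3$. Concentration then gives $\Pr(\mathcal G^c)\le e^{-p/2}$.

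On $\mathcal G$, the singular values of $E$ lie in $[1/2,3/2]$. Since $\sum_{k<p}a_ka_k^\top=\frac49E^\top E$, the instance satisfies (3) on $\mathcal G$.

### C. Closed-loop Analysis

The construction works as follows. To fit a newly drawn frame at level $i$, an estimate with a nonzero level-$i$ residual must leave the small subspace on which it can predict $G_{i+1}$. This creates a residual at level $i+1$. The frame is replaced before more than half of $G_{i+1}$ has been shown again.

Fix an $S$-bit estimator and a time $k\in[p,T)$. Define
$$r=E(\theta_k-\theta^\star),\qquad \mu=\max_{0\le i\le D+1}\frac{\|U_{k,i}^\top r^i\|}{\sqrt{\ell_i}},\qquad \kappa=624\sqrt{p/\ell}.$$
The blocks of the residual are
$$r^0=\theta_k^0-g,\qquad r^i=\theta_k^i-G_i\theta_k^{\le i-1}\quad(i\ge1).$$

**Lemma 3.** With probability at least $1/2$, the event $\mathcal G$ holds together with
$$\tfrac14\le\sqrt d\,\mu+42\sqrt{p/h}\,\|r^1\|,\tag{8}$$
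$$\|r^i\|\le6\sqrt d\,\mu+\kappa\|r^{i+1}\|,\qquad1\le i\le D.\tag{9}$$

*Proof.* Fix $i\in\{0,\dots,D\}$. If $i\ge1$, let $k_0$ be the start of the level-$i$ interval containing $k$, and let $V=U_{k,i}$. If $i=0$, let $k_0=p-d$ and $V=g$. In both cases, the samples before $k_0$ do not involve $V$.

*Conditioning.* The vectors $\xi_t^{i+1}$, $k_0\le t<k$, span at most $h$ dimensions. For $i<D$, they lie in the ranges of $\nu$ frames, and $\nu\ell\le h$. For $i=D$, there are at most $h$ of them.

Fix the seed $\omega$ and every drawn object except $G_{i+1}$ and $V$. The vectors $\xi_t^{i+1}$ are then fixed. Since $d=2h$, there is a $Q\in\mathbb R^{h\times d}$ with orthonormal rows such that $Q\xi_t^{i+1}=0$ for $k_0\le t<k$. Fix also $(I_d-Q^\top Q)G_{i+1}$.

The remaining randomness consists of $V$ and the independent standard Gaussian matrix
$$X=\sigma^{-1}QG_{i+1}.$$
Two facts hold under this conditioning.

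1. The memory $z_{k_0}$ is a function of $X$ alone.
2. The estimate $\theta_k$ is a function of $(z_{k_0},V)$. Indeed, by (7), the samples at times $k_0\le t<k$ involve $G_{i+1}$ only through $G_{i+1}^\top\xi_t^{i+1}$, which is fixed.

Apply Lemma 1 to $z_{k_0}$. Outside its exceptional set, let $W$ be the subspace of the cell containing $X$, and put
$$\tau=\operatorname{dist}(\theta_k^{\le i},W).$$
By (6), $\dim W\le\ell/16$. The cell, and hence $W$, is independent of $V$.

*The residual at level $i+1$.* Given the cell and $V$, the estimate $\theta_k$ is fixed, and $X$ is Gaussian conditioned on that cell. We have
$$Qr^{i+1}=Q\theta_k^{i+1}-\sigma X\theta_k^{\le i}.$$
Hence (4) gives $\|r^{i+1}\|\ge\sigma\sqrt h\,\tau/7$, that is,
$$\tau\le42\sqrt{p/h}\,\|r^{i+1}\|.\tag{10}$$
The failure probability, including the exceptional set, is at most $2^{1-h}$.

*The case $i=0$.* Here $g$ is independent of $W$, and $\dim W\le d/32$. By Markov's inequality, the squared norm of the projection of $g$ onto $W$ exceeds $\frac34\|g\|^2$ with probability at most $1/24$. Otherwise,
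$$\tfrac14\le\operatorname{dist}(g,W)\le\|r^0\|+\tau\le\sqrt d\,\mu+\tau.$$
Together with (10), this gives (8).

*The case $i\ge1$.* The matrix $E_i=[-G_i\ \ I_d]$ is fixed, and $r^i=E_i\theta_k^{\le i}$. The subspace $Y=E_iW$ is independent of $V=U_{k,i}$. The conclusion of Lemma 2 therefore holds for $Y$, except with probability $2e^{-\ell/32}$.

On $\mathcal G$ we have $\|E_i\|\le3/2$, so some $\psi\in Y$ satisfies $\|r^i-\psi\|\le3\tau/2$. Then
$$
\begin{aligned}
\|r^i\|&\le\tfrac32\tau+6\sqrt{d/\ell}\,\Big(\|U_{k,i}^\top r^i\|+\tfrac32\tau\Big)\\
&\le6\sqrt d\,\mu+\tfrac{21}2\sqrt{d/\ell}\;\tau.
\end{aligned}
$$
Substituting (10), and using $d=2h$ and $441\sqrt2<624$, gives (9).

*Combining the levels.* Inequalities (8) and (9) do not involve $Q$ or the cells. The conditional failure bounds can therefore be integrated over the fixed variables, separately for each $i$. By (6), the total failure probability is at most
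$$e^{-p/2}+(D+1)2^{1-h}+\tfrac1{24}+2De^{-\ell/32}<\tfrac12.\qquad∎$$

**Theorem 1.** Let (5) hold. There is a distribution over admissible instances of (2), depending only on $p$, $T$ and $D$, under which every $S$-bit estimator satisfies
$$\mathbb E\,\mathcal R_T\ \ge\ \frac{\sqrt T}{(2^{14}\sqrt D)^{D+1}}.$$

*Proof.* Fix $k\in[p,T)$ and work on the event of Lemma 3. By the definition of $\mu$, we have $\|r^{D+1}\|\le\sqrt d\,\mu$. Iterating (9) gives
$$\|r^1\|\le\sqrt d\,\mu\Big(\kappa^D+6\sum_{j=0}^{D-1}\kappa^j\Big)\le2\kappa^D\sqrt d\,\mu.$$
Then (8) yields $1/4\le120\sqrt p\,\kappa^D\mu$. By (6), $\kappa\le2^{14}\sqrt{D\chi}$. Since $p\chi^D=T$,
$$\mu\ge\mu_0:=\frac1{480\,(2^{14}\sqrt D)^D\sqrt T}.$$

The mismatch at time $k$ is
$$w_k=\tfrac23\xi_k^\top r=\frac{2}{3\sqrt{D+2}}\sum_{i=0}^{D+1}\zeta_{k,i}^\top U_{k,i}^\top r^i.$$
The vectors $\zeta_{k,i}$ are centered, mutually independent, and independent of $r$, $G$ and the frames. Condition on the latter. By Jensen's inequality, the expected absolute value of the sum is at least that of any one term.

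A uniform unit vector $\zeta\in\mathbb R^j$ satisfies $\mathbb E|\zeta^\top v|\ge\sqrt{2/(\pi j)}\,\|v\|$. This follows by writing a standard Gaussian vector as its norm times an independent copy of $\zeta$. Hence the conditional expectation of $|w_k|$ is at least $\mu/(2\sqrt{D+2})$, and Lemma 3 gives
$$\mathbb E\big[|w_k|\mathbf 1_{\mathcal G}\big]\ge\frac{\mu_0}{4\sqrt{D+2}}.$$

Sum over the $T-p\ge T/2$ times in $[p,T)$, and use $3840\sqrt{D+2}\le2^{14}\sqrt D$. This gives the stated bound for $\mathbb E[\mathcal R_T\mathbf 1_{\mathcal G}]$. It therefore holds for the distribution conditioned on $\mathcal G$, which is supported on admissible instances. ∎

## IV. RLS without Excitation

We return to the general plant. For $\varepsilon>0$ and $\lambda\in(0,1]$, RLSFF starts from $\theta_0=0$ and $P_0^{-1}=\varepsilon I_p$, and iterates
$$P_{k+1}^{-1}=\lambda^2P_k^{-1}+A_k^\top A_k,\qquad \theta_{k+1}=\theta_k-P_{k+1}A_k^\top(A_k\theta_k-y_k).$$
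The next proof combines the classical least-squares energy estimate [11] with a trace estimate.

**Theorem 2.** Under Assumption 1, and with no excitation condition, RLSFF satisfies
$$\sum_{k<T}\|w_k\|\le\sqrt p+\Big(\varepsilon\sum_{k=1}^T\lambda^{2k}\Big)^{1/2}.\tag{11}$$
If $\lambda<1$, then $x_k\to0$ and, for all $T$,
$$\mathcal R_T\le\frac{c_wL_c}{1-\rho}\Big(\sqrt p+\lambda\sqrt{\frac{\varepsilon}{1-\lambda^2}}\Big).$$

*Proof.* Set $M_k=\varepsilon\lambda^{2k}P_k$ and $\varepsilon_k=\varepsilon\lambda^{2k+2}$. The recursion gives
$$M_0=I_p,\qquad M_{k+1}^{-1}=M_k^{-1}+A_k^\top A_k/\varepsilon_k,\qquad \theta_k-\theta^\star=-M_k\theta^\star.$$
In particular, $\|w_k\|\le1$. By the matrix inversion lemma,
$$M_k-M_{k+1}=M_kA_k^\top(\varepsilon_kI+A_kM_kA_k^\top)^{-1}A_kM_k.$$
Let $\gamma_k$ be the largest eigenvalue of $A_kM_kA_k^\top$, with unit eigenvector $v$. Then $\|M_kA_k^\top v\|\ge\gamma_k$, and so
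$$\theta^{\star\top}(M_k-M_{k+1})\theta^\star\ge\frac{\|w_k\|^2}{\varepsilon_k+\gamma_k},\qquad \operatorname{tr}(M_k-M_{k+1})\ge\frac{\gamma_k^2}{\varepsilon_k+\gamma_k}.$$
The left-hand sides sum to at most $1$ and $p$, respectively. The Cauchy–Schwarz and Minkowski inequalities give
$$\sum_{k<T}\|w_k\|\le\Big(\sum_{k<T}(\varepsilon_k+\gamma_k)\Big)^{1/2}\le\Big(\sum_{k<T}\frac{\gamma_k^2}{\varepsilon_k+\gamma_k}\Big)^{1/2}+\Big(\sum_{k<T}\frac{\varepsilon_k^2}{\varepsilon_k+\gamma_k}\Big)^{1/2},$$
which implies (11). For $\lambda<1$ the mismatch is summable, and the remaining claims follow from Assumption 1 and (1). ∎

Theorem 2 assumes exact arithmetic. To compare it with Theorem 1, we need finite-memory implementations.

**Lemma 4.** Let Assumption 1 hold and $T\ge2p$. There is an $\mathcal O(p\log T)$-bit estimator with $\sum_{k<T}\|w_k\|\le\sqrt T+1$. There is an $\mathcal O(p^2\log T)$-bit estimator with $\sum_{k<T}\|w_k\|\le\sqrt p+2$.

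*Proof.* In each case we compare a rounded recursion with the exact recursion driven by the same samples.

The gradient update $\theta_{k+1}=\theta_k-A_k^\top(A_k\theta_k-y_k)$, started at zero, decreases $\|\theta_k-\theta^\star\|^2$ by at least $\|w_k\|^2$. Its total mismatch is thus at most $\sqrt T$. The update is nonexpansive. Rounding each coordinate to a multiple of $1/(pT^2)$ at every step therefore changes each estimate by at most $1/T$. The coordinates remain bounded by $3$, so $\mathcal O(\log T)$ bits per coordinate suffice.

For the second estimator, take $\lambda=1$ and $\varepsilon=1/T$, so that the bound (11) equals $\sqrt p+1$. Then
$$\theta_k=(\varepsilon I+H_k)^{-1}s_k,\qquad H_k=\sum_{t<k}A_t^\top A_t,\qquad s_k=\sum_{t<k}A_t^\top y_t,$$
and $\|\theta_k\|\le1$. Store sums $\hat H_k,\hat s_k$ whose increments are rounded entrywise to multiples of $1/(4pT^3)$. Each entry takes $\mathcal O(\log T)$ bits, and both accumulated errors have norm at most $1/(4T^2)$. The resulting estimate satisfies
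$$\|\hat\theta_k-\theta_k\|=\big\|(\varepsilon I+\hat H_k)^{-1}\big(\hat s_k-s_k-(\hat H_k-H_k)\theta_k\big)\big\|\le\frac1T.$$
In both cases, rounding adds at most one to the total mismatch. ∎

### A. Analysis of the Bounds

**Corollary 1.** There is an absolute constant $C$ such that the following hold for $T\ge2p$.

(i) Fix $\alpha\in(0,1)$ and $K>1$. There is a $c_{\alpha,K}>0$ such that, for all sufficiently large $p$, all $T\le p^K$ and $Cp\ln T\le S\le p^{2-\alpha}$,
$$c_{\alpha,K}\sqrt T\le\mathcal R^*(p,T,S)\le\sqrt T+1.$$

(ii) Fix $\beta\in(0,1/2)$. If $T$ exceeds a constant depending only on $\beta$, and $p\le S\le p^2/(\ln T)^{2+1/\beta}$, then
$$\mathcal R^*(p,T,S)\ge T^{1/2-\beta}.$$

(iii) If $S\ge Cp^2\ln T$, then
$$\sqrt p\le\mathcal R^*(p,T,S)\le\sqrt p+2.$$

The lower bounds persist for smaller $S$. All three statements remain true if SE is dropped from (3).

*Proof.* The upper bounds follow from Lemma 4, which does not use SE.

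For (i), take $D=\lceil2K/\alpha\rceil$. Then $\chi\le p^{\alpha/2}$, so (5) holds for large $p$ and Theorem 1 applies.

For (ii), take $D=\lceil\beta\ln T/\ln\ln T\rceil$. Then $\chi\le(\ln T)^{1/\beta}$, and $2^{18}D^2\le(\ln T)^2$ for large $T$. Hence (5) holds, and the denominator in Theorem 1 is $T^{\beta/2+o(1)}$.

For (iii), let $a_k=e_{k+1}$ for $k<p$, and draw $\theta^\star$ uniformly from $\{\pm p^{-1/2}\}^p$. Each of these $p$ measurements is independent of the preceding ones, so $\mathbb E|w_k|\ge p^{-1/2}$. ∎

On polynomial horizons, increasing the memory from order $p\log T$ to $p^{2-\alpha}$ bits thus improves the worst-case regret by at most a constant factor. The instances of Theorem 1 satisfy the hypotheses of [1, Thm. 1], which bounds the regret of RPL with $\varepsilon=1$ by $\mathcal O(p)$ at every horizon. Already at $T=p^3$, no compression of RPL to $p^{2-\alpha}$ bits can preserve that guarantee for large $p$.

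The constants have not been optimized, and the lower bounds are informative only in high dimension. The cost also matters. The function $|x|$ belongs to the class considered in [1], whereas for $c(x)=x^2$ the gradient estimator has finite regret on (2).

## V. Conclusion

For the certainty-equivalence controllers studied here, memory determines the order of the worst-case regret under a Lipschitz cost. Least squares with forgetting has finite regret without excitation. With $p^{2-\alpha}$ bits, regret of order $\sqrt T$ is unavoidable on polynomial horizons, even under immediate SE. Two questions remain open: whether the lower bound extends to inputs that depend nonlinearly on the current regressor, and whether it holds for continuous real-valued estimators with $p$ fixed and $T\to\infty$.
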